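# A Sharp Stability Inequality for Recurrent Kernel Online Learning Without a Disturbance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—We strengthen the weight convergence and robust stability theorem for robust recurrent kernel online learning (RRKOL) due to Song, Zhao, Fan, and Wang. That theorem requires a known disturbance bound and gives no explicit gain. We cascade RRKOL-type networks with different dead zones. Without any prior bound or excitation condition, we prove that the sum of the $k$ largest prediction errors is at most the sum of the $2k$ largest disturbances plus $O(\sqrt{k\ln 2k})$, for all $k$ and uniformly in time. The leading term is optimal and yields the optimal asymptotic $L_\infty$ gain of two. A design with logarithmically many networks loses a factor arbitrarily close to one, has the optimal remainder $O(\sqrt k)$, and is $L_p$ stable for all $2\le p\le\infty$ at once. With a finite update budget, its weights converge in finitely many steps under every bounded disturbance.

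**Index Terms**—Dead zone, kernel online learning, $L_p$ stability, real-time recurrent learning (RTRL), sparsification, weight convergence.

## I. INTRODUCTION

Kernel online learning predicts a signal by a kernel expansion that grows with the data. The growth is limited by a sparsification rule, usually the approximate linear dependence (ALD) test of Engel et al. [2] or the coherence test of Richard et al. [3].

Song et al. [1] combined sparsification with RTRL [4] in a network with output feedback. They collect the external noise and the structure update error of the incomplete dictionary into one equivalent disturbance $\varepsilon_t$. Their main result asserts weight convergence and $L_2$/$L_\infty$ robust stability [1, Props. 2–5], and it has three restrictions. The dead zone is set from a bound on $\varepsilon_t$, although $\varepsilon_t$ depends on the unknown system. The stability statements have no explicit gain, and errors inside the dead zone are never corrected. The recurrent training term is switched off once the dictionary reaches a certain size.

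Other research mostly treats one measure of the disturbance at a time. Least-mean-square (LMS) learning has optimal $L_2$ guarantees [5], [6]. Recent results give scale-free square-loss regret for kernels [7] and horizon-free loss bounds for noise-free data [8]. Dead zones and insensitive losses handle a given amplitude [9], [10]. An unknown amplitude can be estimated online [11], [12], but the guarantee then refers to a bound valid over the whole record. Input-to-state stability has been obtained under persistent excitation [13]. Gains in every $p$-norm are known for adaptive control loops in which the regressor is itself regulated [14]. Omniprediction [15] serves many losses, but with a different postprocessed output for each. For exogenous inputs without excitation, Tsakalis [16] showed that disturbances cause error bursts in a wide class of estimators.

In this paper, we construct one untuned learner whose prediction error $e_t$ satisfies

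$$\|e\|_{(k)}\le\|\varepsilon\|_{(2k)}+O\big(\sqrt{k\ln 2k}\big)\qquad\text{for all }k,\tag{1}$$

where $\|\cdot\|_{(k)}$ is the sum of the $k$ largest magnitudes. The implied constant depends only on the norm of the ideal model and the peak of the desired signal. In particular, $\limsup|e_t|\le2\limsup|\varepsilon_t|$, so the error vanishes whenever the disturbance does, however slowly. We know of no earlier inequality of the form (1). The cascade that achieves it changes the architecture of [1], and we show that a change is unavoidable.

Several ingredients are borrowed. The analysis of each network is the classical Lyapunov argument [6], [9], [10]. The gates use multiplicative updates of the Prod type [17], [18], and chains of two-predictor combiners appear in [19]. Clipping to the running maximum follows [7], [20]. The step specific to this paper is Proposition 4, which shows that one gate score protects all narrower dead zones simultaneously.

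Section II presents the algorithm and Section III the analysis, with Proposition 6 as the main result. Section IV gives the lower bounds.

## II. CASCADED RECURRENT KERNEL ONLINE LEARNING

### A. Kernel Network and Sparsification

At step $t$, the learner receives $x_t=[u_t,\dots,u_{t-l+1},y_{t-1},\dots,y_{t-q}]^T\in\mathbb R^n$, formed from external inputs and its own past outputs. It outputs $y_t$, observes the desired value $d_t$, and incurs the error $e_t=d_t-y_t$.

Let $\kappa(x,c)=\exp(-\|x-c\|^2/2\sigma^2)$. The coherence rule makes $x_t$ a center if $\kappa(x_t,c_i)\le\mu_0$ for all existing centers $c_i$, where $0<\mu_0<1$. The ALD rule does so if the squared distance from $\kappa(\cdot,x_t)$ to the span of the $\kappa(\cdot,c_i)$ is at least $\zeta_t$. After this decision, put

$$K_t=[\kappa(x_t,c_1),\dots,\kappa(x_t,c_{m_t}),0,0,\dots]^T.\tag{2}$$

The RRKOL algorithm outputs $y_t=\alpha_tK_t$. Its update [1, Eqs. (19) and (22)] can be written as

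$$\alpha_{t+1}=\alpha_t+\frac{\eta_t}{\rho_t}\,e_t\,(1+\lambda_t^0A_tK_t)\,K_t^T,\tag{3}$$

where $\eta_t$ vanishes in the dead zone, $\rho_t$ is a normalization factor, and $A_t$ is the RTRL sensitivity. The recurrent term therefore acts as a scalar gain. It is disabled, by $\lambda_t^0=0$, when $(m_t-1)\mu_0\ge1$. For an ideal weight vector $a$, the equivalent disturbance of [1] is $d_t-aK_t$.

### B. Cascaded Algorithm and Modeling

**1) Model and Error Measures:** Let $\phi_t$ be features in a real Hilbert space $H$ with $\|\phi_t\|\le1$. They may depend arbitrarily on the past, which covers both output feedback and dictionary growth. For any ideal model $f\in H$, define

$$\varepsilon_t=d_t-\langle f,\phi_t\rangle.\tag{4}$$

All bounds below hold for every $f$ simultaneously.

For the coherence rule, take $H=\ell_2$, $\phi_t=K_t/\Lambda$, and $f=\Lambda a^T$, with $\Lambda$ from Proposition 1. Then (4) is exactly the equivalent disturbance of [1]. For the ALD rule, let $H$ be the reproducing kernel Hilbert space and let $\phi_t$ be the orthogonal projection of $\kappa(\cdot,x_t)$ onto the span of the dictionary.

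Put $M_t=\max_{s<t}|d_s|$, with $M_1=0$. *Clipping* means projection onto $[-M_t,M_t]$. The clipped value $\bar d_t$ of $d_t$ satisfies $|d_t-\bar d_t|=M_{t+1}-M_t$. Signal norms are taken over $1\le t\le T$, where $T$ is arbitrary and unknown to the learner. We write $M=M_{T+1}$, so that $M\le\|f\|+\|\varepsilon\|_\infty$.

For a signal $v$, let $v_{[1]}\ge v_{[2]}\ge\cdots$ be its magnitudes, padded with zeros. Put $h_s(x)=(|x|-s)_+$. We use the standard identity [21]

$$\|v\|_{(k)}:=\sum_{i\le k}v_{[i]}=\min_{s\ge0}\Big\{ks+\sum_{t\le T}h_s(v_t)\Big\},\tag{5}$$

in which the minimum is attained at $s=v_{[k]}$.

**2) Stages:** A stage consists of a network and a gate. It has a radius $r>0$, a step size $\delta\in(0,r]$, a tolerance $\theta\in(0,1/4]$, and an initial opening $\omega\in(0,1]$. We call $\tau=r-\delta$ its *level*. A stage can be active only when $r<M_t$, and an inactive stage does nothing.

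The network has a weight $w_t\in H$, with $w_1=0$, and its own error $\tilde e_t=d_t-\langle w_t,\phi_t\rangle$. A *miss* is an active step with $|\tilde e_t|>r$. The weight changes only at a miss, by

$$w_{t+1}=w_t+\delta\,g_t\,\mathrm{sgn}(\tilde e_t)\,\phi_t,\qquad g_t=1+\frac{\theta\chi_t}{3(1+|\chi_t|)}.\tag{6}$$

Here $\chi_t=A_tK_t$ is the RTRL scalar of the network. Thus (6) is (3) with $\rho_t$ proportional to $|\tilde e_t|$ and a recurrent hyperparameter that is never zero. The proofs allow any real $\chi_t$, because they use only $|g_t-1|\le\theta/3$.

Let $z_t$ be the clipped value of $\langle w_t,\phi_t\rangle$, and let $I_t=[z_t-r,z_t+r]$. The gate receives a prediction $b_t$ and moves it toward the nearest point $\hat b_t$ of $I_t$:

$$b_t^+=b_t+\beta_t(\hat b_t-b_t),\qquad\beta_t=\min\Big\{1,\ \omega+\frac{\theta V_t}{2M_t}\Big\}.\tag{7}$$

Its state starts at $V_1=0$ and is updated at active steps by

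$$V_{t+1}=V_t+\beta_t\gamma_t,\qquad\gamma_t=h_{2r}(\bar d_t-b_t)-h_r(\bar d_t-z_t).\tag{8}$$

**3) Two Designs:** The *geometric design* has a tolerance $\theta\in(0,1/4]$ and a budget $N\in\{1,2,\dots,\infty\}$. For each $j\in\mathbb Z$, it has a stage with

$$\tau=(1+\theta)^j,\qquad\delta=\theta\tau,\qquad r=(1+\theta)\tau,\qquad\omega=\theta.$$

The stage is active when $M_t/\min\{N,t^3\}\le r<M_t$ and it has had fewer than $N$ misses.

If $N=\infty$, each stage also has a *twin* with the same parameters and active times. A twin has its own gate, but takes $z_t$ and $\tilde e_t$ from one common LMS network. This network starts at zero and is updated at every step by

$$w^0_{t+1}=w^0_t+\theta g_t\tilde e^0_t\phi_t,\qquad\tilde e_t^0=d_t-\langle w_t^0,\phi_t\rangle.\tag{9}$$

The *dyadic design* has no parameter. For all integers $i\ge2$ and $j\ge1$, it has a stage with

$$\theta=\delta=2^{-i},\qquad r=j\delta,\qquad\omega=\delta^2/j^2,$$

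which is active when $t\ge2^i$ and $r<M_t$.

At step $t$, the geometric design has $O(\theta^{-1}\ln 2t)$ active stages and the dyadic design has $O(tM_t)$.

**Algorithm 1**

- Apply the sparsification rule to $x_t$ and compute $\phi_t$.
- Order the active stages by increasing radius, breaking ties in a fixed way.
- Feed the first gate with its own $z_t$ and each later gate with the output of the preceding one.
- Let $y_t$ be the last output, or $y_t=0$ if no stage is active.
- Observe $d_t$ and apply (6), (8), and, if present, (9).

We check by induction that $0<\beta_t\le1$. Since $\hat b_t$ lies between $b_t$ and $z_t$, all signals in the cascade then lie in $[-M_t,M_t]$, and $|\gamma_t|\le2M_t$. The quantity $W_t=2\omega M_t+\theta V_t$ is positive at the first activation. Since $\beta_t=\min\{1,W_t/2M_t\}$, it satisfies $W_{t+1}\ge(1-\theta)W_t>0$ afterward. This closes the induction and gives, for every stage,

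$$V_{T+1}\ge-2M\omega/\theta.\tag{10}$$

## III. SPARSIFICATION, WEIGHT CONVERGENCE, AND SHARP ROBUST STABILITY

### A. Network Errors and Weight Convergence

Coherence bounds the kernel vector for every dictionary size, so the condition $(m_t-1)\mu_0<1$ is not needed.

**Proposition 1:** Under the coherence rule,

$$\|K_t\|^2\le\Lambda^2:=\mu_0^{-1/2}\,\Gamma(1+n/2)\,\big(2/\ln(1/\mu_0)\big)^{n/2}.$$

**Proof:** Put $\varrho^2=\frac12\sigma^2\ln(1/\mu_0)$. The centers are at least $2\varrho$ apart, so the open balls of radius $\varrho$ around them are disjoint. By Jensen's inequality, the mean of $\exp(-\|x_t-x\|^2/\sigma^2)$ over $x$ in the $i$th ball is at least $e^{-\varrho^2/\sigma^2}\kappa(x_t,c_i)^2$. Each ball has volume $\pi^{n/2}\varrho^n/\Gamma(1+n/2)$, and the integral over $\mathbb R^n$ is $(\pi\sigma^2)^{n/2}$. Summing over $i$ proves the claim. ∎

**Proposition 2:** If a network (6) has $\nu$ misses up to time $T$, then

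$$\sum_{t\le T\text{ active}}h_r(\tilde e_t)+\frac{\delta\nu}{3}\le(1+\theta)\Big(\sum_{t\le T}h_\tau(\varepsilon_t)+\frac{\|f\|^2}{2\delta}\Big).\tag{11}$$

**Proof:** We have $\langle f-w_t,\phi_t\rangle=\tilde e_t-\varepsilon_t$. At a miss, $|\tilde e_t|=r+h_r(\tilde e_t)$, while $|\varepsilon_t|\le r-\delta+h_\tau(\varepsilon_t)$ and $g_t\le4/3$. Hence

$$\begin{aligned}\|w_t-f\|^2-\|w_{t+1}-f\|^2&\ge2\delta g_t\big(|\tilde e_t|-|\varepsilon_t|-\delta g_t/2\big)\\&\ge2\delta g_t\big(h_r(\tilde e_t)+\delta/3-h_\tau(\varepsilon_t)\big).\end{aligned}$$

Sum over the misses and use $(1+\theta/3)/(1-\theta/3)\le1+\theta$. ∎

The next result removes the known bound from [1, Prop. 2].

**Proposition 3:** Use the geometric design with $N<\infty$, and suppose that $\bar\varepsilon=\sup_t|\varepsilon_t|$ is finite. Then all weights and gate states are constant after finitely many steps, and

$$\limsup_{t\to\infty}|e_t|\le(1+\theta)^2\Big(\bar\varepsilon+\frac{2\|f\|}{\theta\sqrt N}\Big).\tag{12}$$

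**Proof:** The sequence $M_t$ increases to a limit $M_\infty\le\bar\varepsilon+\|f\|$, so $d_t-\bar d_t\to0$. We may assume $M_\infty>0$. If $M'$ is the first positive value of $M_t$, every active radius lies in $[M'/N,M_\infty)$. Thus finitely many stages are ever active, and each has at most $N$ misses. After some time there are no more misses, and the weights are constant.

From then on, every active interval contains $\bar d_t$, because clipping is nonexpansive. Let $r_t$ be the smallest active radius. The cascade starts within $r_t$ of $\bar d_t$. A move toward the nearest point of an interval containing $\bar d_t$ cannot increase the distance to $\bar d_t$. Therefore $|\bar d_t-y_t|\le r_t$, and every $\gamma_t$ is zero.

Put $\tau_1=\bar\varepsilon+2\|f\|/(\theta\sqrt N)$, and take the stage with $\tau\in[\tau_1,(1+\theta)\tau_1)$. By (11), it has at most $3(1+\theta)\|f\|^2/(2\theta^2\tau^2)<N$ misses. Also $Nr\ge M_\infty$. For large $t$, it is therefore active whenever $r<M_t$, and then $r_t\le r$. If instead $r\ge M_t$, then either $r_t<r$, or no stage is active and $|\bar d_t-y_t|\le M_t\le r$. In all cases $|\bar d_t-y_t|\le r<(1+\theta)^2\tau_1$. ∎

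### B. Analysis of the Cascade

A gate designed for the threshold $2r$ could undo the work of the narrower gates before it. The following inequality shows that the single score (8) accounts for all of them.

**Proposition 4:** Let $d,b,z\in\mathbb R$, let $\hat b$ be the point of $I=[z-r,z+r]$ nearest to $b$, and put $\gamma=h_{2r}(d-b)-h_r(d-z)$. For all $0\le s\le2r$ and $0\le\beta\le1$,

$$h_s\big(d-b-\beta(\hat b-b)\big)\le h_s(d-b)-\beta\gamma.\tag{13}$$

**Proof:** By convexity of $h_s$, it suffices to treat $\beta=1$. Note that $h_r(d-z)=\mathrm{dist}(d,I)$. The function $\Delta=h_s-h_{2r}$ is nonnegative and nondecreasing in the modulus of its argument. We must show that

$$h_s(d-\hat b)-\mathrm{dist}(d,I)\le\Delta(d-b).$$

Suppose that $|d-\hat b|\le|d-b|$. Since $I$ has length $2r$, we have $\mathrm{dist}(d,I)\ge h_{2r}(d-\hat b)$. The left side is then at most $\Delta(d-\hat b)\le\Delta(d-b)$.

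Otherwise $b\notin I$, and $d$ lies on the same side of the endpoint $\hat b$ as $b$. Then $\mathrm{dist}(d,I)=|d-\hat b|$, and the left side is nonpositive. ∎

**Proposition 5:** Fix any stage or twin. Let $J$ be the number of steps $t\le T$ at which it is inactive although $r<M_t$. Then, for every $k\ge1$,

$$\|e\|_{(k)}\le2kr+(1+3\theta)\sum_{t\le T\text{ active}}h_r(\tilde e_t)+MR,\tag{14}$$

where

$$R=1+2J+\frac4\theta\ln\frac2\omega+2\sum_{r\le r'<M}\frac{\omega'}{\theta'}\tag{15}$$

and the last sum runs over stages and twins with parameters $r',\theta',\omega'$.

**Proof:** We first bound the loss at the output of the chosen gate. For $v>0$, define

$$\psi(v)=\int_v^\infty\Big(\frac{1+\theta}{\lambda}-1\Big)_+d\lambda.$$

This function is nonnegative, nonincreasing, and convex, and $\psi(\omega)\le2\ln(2/\omega)$.

At an active step, put $v=W_t/2M_t$, $\beta=\min\{1,v\}$, and $\xi=\theta\gamma_t/2M_t\in[-\theta,\theta]$. We claim that

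$$(1-\beta)\xi\le\psi(v)-\psi(v+\beta\xi)+3\theta(-\xi)_+.\tag{16}$$

There are three cases.

1. If $\xi\ge0$ and $\beta=1$, then (16) follows from monotonicity.
2. If $\xi\ge0$ and $\beta=v<1$, then $\lambda\le(1+\theta)\beta$ on $[v,v+\beta\xi]$. The integrand there is at least $1/\beta-1$, which gives (16).
3. If $\xi<0$, then $\lambda\ge(1-\theta)\beta$ on $[v+\beta\xi,v]$. The integrand there is at most $(1+3\theta)/\beta-1$. Hence $\psi(v+\beta\xi)-\psi(v)\le(1+3\theta-\beta)|\xi|$, which is (16).

Consider the potential $(2M_t/\theta)\,\psi(W_t/2M_t)$. At the first activation, it equals $2M_t\psi(\omega)/\theta$. When the running maximum grows from $M'$ to $M''$ with $V$ fixed, $W$ grows by $2\omega(M''-M')$. By convexity of $\psi$, the potential then grows by at most $2(M''-M')\psi(\omega)/\theta$. Multiplying (16) by $2M_t/\theta$ and summing over the active steps therefore gives

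$$\sum(1-\beta_t)\gamma_t\le\frac{4M}{\theta}\ln\frac2\omega+3\theta\sum(-\gamma_t)_+.\tag{17}$$

At an active step, (13) with $s=2r$ yields

$$h_{2r}(\bar d_t-b_t^+)\le h_r(\bar d_t-z_t)+(1-\beta_t)\gamma_t.$$

Moreover, $(-\gamma_t)_+\le h_r(\bar d_t-z_t)\le h_r(\tilde e_t)$.

At an inactive step, let $b_t^+$ denote the input of the next active gate, or $y_t$ if there is none. Since $|\bar d_t-b_t^+|\le2M_t$, the loss $h_{2r}(\bar d_t-b_t^+)$ is zero if $r\ge M_t$ and is at most $2M$ otherwise. Together with (17), this gives

$$\sum_{t\le T}h_{2r}(\bar d_t-b_t^+)\le(1+3\theta)\sum_{t\le T\text{ active}}h_r(\tilde e_t)+\frac{4M}\theta\ln\frac2\omega+2MJ.\tag{18}$$

Now follow the signal through the rest of the cascade. Each later gate has a radius $r'\ge r$, so (13) applies to it with $s=2r$. It increases the total $h_{2r}$ loss by at most

$$-\sum_t\beta_t'\gamma_t'=-V'_{T+1}\le2M\omega'/\theta',$$

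by (10). Only gates with $r'<M$ are ever active. Adding these amounts to (18) bounds $\sum_th_{2r}(\bar d_t-y_t)$. Finally, apply (5) with $s=2r$ to $\bar d-y$, and use $\sum_t|d_t-\bar d_t|=M$. ∎

### C. Main Inequality and $L_p$/$L_\infty$ Analysis

**Proposition 6 (Main Result):** The following statements hold for every data sequence, every $f\in H$, and every $T$.

1) For the geometric design and all integers $1\le k\le\theta^2N/8$,

$$\|e\|_{(k)}\le(1+7\theta)\|\varepsilon\|_{(2k)}+5\|f\|\sqrt{k/\theta}+C_\theta Mk^{1/3},\tag{19}$$

where $C_\theta=O(\theta^{-1}\ln(1/\theta))$ depends only on $\theta$.

2) For the dyadic design and all integers $k\ge1$,

$$\|e\|_{(k)}\le\|\varepsilon\|_{(2k)}+C\,(1+\|f\|^2+M^2)\sqrt{k\ln2k},\tag{20}$$

where $C$ is an absolute constant.

**Proof:** Put $X=\|\varepsilon\|_{(2k)}$ and $\tau_0=\varepsilon_{[2k]}$. By (5), $\sum_th_\tau(\varepsilon_t)\le X-2k\tau_0$ whenever $\tau\ge\tau_0$. For a stage with such a level, (11) and (14) give

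$$\|e\|_{(k)}\le2kr+(1+3\theta)(1+\theta)\Big(X-2k\tau_0+\frac{\|f\|^2}{2\delta}\Big)+MR.\tag{21}$$

*Part 1.* Put

$$\tau_1=\tau_0+\frac{\theta X}{2k}+\frac{\|f\|}{\sqrt{\theta k}}.$$

If $\tau_1=0$, then $d$ and $e$ vanish up to time $T$. Otherwise take the stage with $\tau\in[\tau_1,(1+\theta)\tau_1)$. Then $X\le2k\tau/\theta$ and $\|f\|^2\le\theta k\tau^2$. By (11), its number of misses satisfies

$$\nu\le3(1+\theta)(2+\theta/2)\,k/\theta^2<8k/\theta^2\le N.$$

Its budget is therefore not exhausted. Also $M\le X+\|f\|\le2kr/\theta$ and $2k/\theta\le N$. The stage is thus active whenever $r<M_t$ and $t^3\ge2k/\theta$. There are at most two gates per radius, each with $\omega'/\theta'=1$, so

$$R\le1+2\Big(\frac{2k}\theta\Big)^{1/3}+\frac4\theta\ln\frac2\theta+4\Big(1+\log_{1+\theta}\frac{2k}\theta\Big)\le C_\theta k^{1/3}.\tag{22}$$

Furthermore,

$$2kr\le(1+\theta)^2\big(2k\tau_0+\theta X+2\|f\|\sqrt{k/\theta}\big),\qquad\frac{\|f\|^2}{2\delta}\le\frac12\|f\|\sqrt{k/\theta}.$$

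Insert these bounds into (21). The coefficient of $\tau_0$ is nonpositive. The coefficient of $X$ is $1+5\theta+5\theta^2+\theta^3\le1+7\theta$, and that of $\|f\|\sqrt{k/\theta}$ is less than 5. This proves (19).

*Part 2.* Since $|e_t|\le2M$, we may assume $X<2kM$, and hence $\tau_0<M$. Choose $\delta=2^{-i}$ with

$$\tfrac18\sqrt{(\ln2k)/k}<\delta\le\tfrac14\sqrt{(\ln2k)/k},$$

which forces $i\ge2$. Choose $j\ge1$ with $\tau=(j-1)\delta\in[\tau_0,\tau_0+\delta)$. Then $r<\tau_0+2\delta$, $j\le(M+1)/\delta$, and $J\le1/\delta$.

Over the whole design, $\sum\omega'/\theta'=\sum_{i\ge2}2^{-i}\sum_{j\ge1}j^{-2}<1$. Hence

$$R\le3+\frac2\delta+\frac4\delta\ln\frac{2(M+1)^2}{\delta^4}=O\big((1+M)\sqrt{k\ln2k}\big).$$

Since $(1+3\delta)(1+\delta)\le1+5\delta$ and $X<2kM$, (21) gives

$$\|e\|_{(k)}\le X+(4+10M)k\delta+2\|f\|^2/\delta+MR.$$

The choice of $\delta$ now yields (20). ∎

**Proposition 7:** For the geometric design with $N=\infty$ and all $1\le p\le\infty$,

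$$\|e\|_p\le(1+7\theta)\,2^{1-1/p}\|\varepsilon\|_p+C_{\theta,p}\,(\|f\|+M)\,T^{(1/p-1/2)_+}.\tag{23}$$

For the dyadic design,

$$\limsup_{t\to\infty}|e_t|\le2\limsup_{t\to\infty}|\varepsilon_t|.\tag{24}$$

The geometric design with $N=\infty$ satisfies (24) with $2(1+7\theta)$ in place of 2.

**Proof:** Suppose that $\|e\|_{(k)}\le\sum_{i\le k}v_i$ for all $k\le T$, where $v_i\ge0$. For $1<p<\infty$, summation by parts and Hölder's inequality give

$$\sum_ie_{[i]}^p\le\sum_ie_{[i]}^{p-1}v_i\le\|e\|_p^{p-1}\|v\|_p.$$

Thus $\|e\|_p\le\|v\|_p$, and this is immediate for $p=1,\infty$ as well. By (19), we may take

$$v_i=(1+7\theta)(\varepsilon_{[2i-1]}+\varepsilon_{[2i]})+5\theta^{-1/2}\|f\|\,i^{-1/2}+C_\theta M\,i^{-2/3}.$$

The sequence $\varepsilon_{[2i-1]}+\varepsilon_{[2i]}$ has $p$-norm at most $2^{1-1/p}\|\varepsilon\|_p$. This proves (23) for $p\ne2$.

For $p=2$, we use the twins and may assume $M>0$. Put $s=\tilde e^0_{[2k]}+M/k$, and take the twin with $r\in[s,(1+\theta)s)$. Since $M\le kr$, the bound (22) holds for it. Then (5) and (14) give

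$$\|e\|_{(k)}\le(1+3\theta)\|\tilde e^0\|_{(2k)}+(3+C_\theta)Mk^{1/3}.$$

Because $i^{-2/3}$ is square summable, the preceding argument yields

$$\|e\|_2\le(1+3\theta)\sqrt2\,\|\tilde e^0\|_2+O(C_\theta M).$$

From (9) and $2\tilde e_t^0(\tilde e_t^0-\varepsilon_t)\ge(\tilde e_t^0)^2-\varepsilon_t^2$, we obtain

$$\|w_t^0-f\|^2-\|w_{t+1}^0-f\|^2\ge\theta g_t\big[(1-\theta g_t)(\tilde e_t^0)^2-\varepsilon_t^2\big].$$

Sum over $t$ and use $(1+\theta)/(1-13\theta/12)\le(1+2\theta)^2$. This gives $\|\tilde e^0\|_2\le(1+2\theta)(\|\varepsilon\|_2+\|f\|/\sqrt\theta)$. Since $(1+3\theta)(1+2\theta)\le1+7\theta$, (23) follows.

For the last two claims, we may assume that $\varepsilon$ is bounded, and then so are $d$ and $e$. Every bounded signal satisfies $\lim_{k\to\infty}\sup_T\|v\|_{(k)}/k=\limsup_t|v_t|$. Divide (19) and (20) by $k$, let $T\to\infty$, and then let $k\to\infty$. ∎

**Remark 1:** Since $M\le\|f\|+\|\varepsilon\|_p$, (23) gives finite-gain $L_p$ stability of the unnormalized error for all $p\ge2$ with one algorithm. The coefficient $2^{1-1/p}$ is the gain when the peak $M$ is counted in the bias term. Mere boundedness of $e_t$ already follows from clipping, so the substantive $L_\infty$ statement is (24).

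A decreasing ALD threshold removes the structure update error from the leading term.

**Proposition 8:** Use the ALD rule with $\zeta_t=t^{-2}$. Let $d_t=f(x_t)+\varepsilon_t^0$, where $f$ is any function in the reproducing kernel Hilbert space. Then Propositions 6 and 7 hold with $\varepsilon^0$ in place of $\varepsilon$, with larger constants in the remainders only. If $u_t$ and $\varepsilon_t^0$ are bounded, then $m_t=O(\ln^n 2t)$.

**Proof:** The ALD rule gives $\|\kappa(\cdot,x_t)-\phi_t\|\le1/t$, so $|\varepsilon_t-\varepsilon_t^0|\le\|f\|/t$. This difference tends to zero. It adds at most $\|f\|(1+\ln2k)$ to $\|\varepsilon^0\|_{(2k)}$, and its $p$-norm is absorbed by the remainder in (23).

For the last claim, $y_t$ is bounded, so $\|x_t\|\le\varrho$ for some $\varrho$. Expand the factor $\exp(x^Tc/\sigma^2)$ of $\kappa$ in its Taylor series. The terms of degree less than $D$ form a positive semidefinite kernel of rank at most $S=D^n$. The remaining terms form a positive semidefinite kernel with diagonal at most $\eta=(\varrho^2/\sigma^2)^D/D!$.

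Suppose that $m_t\ge2S$. The Gram determinant of the first $2S$ centers is a product of squared ALD distances, so it is at least $t^{-4S}$. The $S$ largest eigenvalues sum to at most $2S$. By Weyl's inequality, the other $S$ sum to at most $2S\eta$. The determinant is therefore at most $(4\eta)^S$, and $4\eta\ge t^{-4}$. This is false for a suitable $D=O(\ln2t)$. ∎

**Remark 2:** The gain (24) also covers disturbances that depend on the learner's own errors. In the setting of Proposition 8, let the plant be

$$y_t^*=f(u_t,\dots,u_{t-l+1},y^*_{t-1},\dots,y^*_{t-q}),\qquad d_t=y_t^*+v_t,$$

with $v_t$ bounded. Suppose that $f$ is $L$-Lipschitz in its feedback arguments for the maximum norm, with $L<1/2$. Then $|\varepsilon_t^0|\le|v_t|+L\max_{1\le i\le q}(|e_{t-i}|+|v_{t-i}|)$. Since $e_t$ is bounded, the dyadic design satisfies

$$\limsup|e_t|\le\frac{2(1+L)}{1-2L}\limsup|v_t|$$

for every input and every initial state.

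## IV. WORST-CASE EXAMPLES

Three examples test the sharpness of Section III. A learner here is any deterministic causal rule. Each example uses the coherence rule with a scalar input and $q=0$, so the obstructions are present even without feedback.

### A. Constant Input

With a constant input, there is one center and $\varepsilon_t=d_t-a$. We take $d_t\in\{0,1\}$ and $a\in[0,1]$. The hypotheses below are required for all such data and all $T$, with uniform remainders.

**Proposition 9:** Let $A,B>0$.

1. If $\|e\|_{(k)}\le A\|\varepsilon\|_{(\lceil Bk\rceil)}+o(k)$, then $A\ge1$ and $AB\ge2$.
2. If $\limsup|e_t|\le A\limsup|\varepsilon_t|$, then $A\ge2$.
3. If $\|e\|_1\le\|\varepsilon\|_1+o(T)$ and $\|e\|_p\le A\|\varepsilon\|_p+o(T^{1/p})$ for some $1<p<\infty$, then $A\ge2^{1-1/p}$.

Under the hypothesis of 1) or 2), the output fails to converge on some sequence.

**Proof:** Choosing $d_t$ as the value farther from $y_t$ gives $|e_t|\ge1/2$. Taking $a=1/2$ and $k=T$ shows that $A\ge1$ in 1).

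Either of the first two hypotheses forces $e_t\to0$ when $d_t$ is eventually constant. Build a sequence of constant blocks as follows. Continue the $i$th block until $y_t$ is within $1/i$ of the block's value, and switch $d_t$ to the other value at that step. Then $y_t$ does not converge and $\limsup|e_t|\ge1$, while $|\varepsilon_t|=1/2$ for $a=1/2$. This gives $AB\ge2$ in 1) and $A\ge2$ in 2).

For 3), let the $d_t$ be independent and equal to one with probability $\rho<1/2$. Every real $y$ satisfies $\mathbb E|d_t-y|\ge\rho+(1-2\rho)|y|$. The $L_1$ hypothesis with $a=0$ therefore gives $\sum_t\mathbb E|y_t|=o(T)$. Since $|1-y|^p\ge1-p|y|$, it follows that $\mathbb E\|e\|_p^p\ge\rho T-o(T)$. The $L_p$ hypothesis with $a=1/2$ now gives $A\ge2\rho^{1/p}$. Let $\rho\to1/2$. ∎

**Remark 3:** If $A\ge1$ and $AB\ge2$, then $A\|\varepsilon\|_{(\lceil Bk\rceil)}\ge\|\varepsilon\|_{(2k)}$ for every $\varepsilon$. Thus the leading term of (20) is the smallest achievable one of this form. Part 3) shows that the coefficients $2^{1-1/p}$ cannot be lowered while the optimal $L_1$ coefficient is kept. A learner tuned to a single $p$ may do better at that $p$.

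The last assertion explains the budget. Convergence under every bounded disturbance is incompatible with (19) for all $k$. A finite $N$ gives convergence together with (19) for $k\le\theta^2N/8$.

### B. Separated Inputs

**Proposition 10:** For every learner and every $k$, there is a sequence with $T=k$, $\varepsilon=0$, $\|a\|\le2$, and $M\le1$ on which $\|e\|_{(k)}\ge\sqrt k$ and $\|e\|_p\ge T^{1/p-1/2}$.

**Proof:** Take $k$ inputs so far apart that each becomes a center and the $k\times k$ matrix with rows $K_t^T$ is within $1/2$ of the identity in operator norm. Choose $d_t=\pm k^{-1/2}$ with $d_ty_t\le0$. Then $|e_t|\ge k^{-1/2}$, and the equations $aK_t=d_t$ have a solution of norm at most 2. ∎

Hence the order $\sqrt k$ in (19) and the power of $T$ in (23) are optimal among bounds that do not depend on the dictionary size.

### C. Bursting of a Single Network

The last example adapts the bursting mechanism of [16] to kernel networks. It shows that no choice of learning rate, normalization, or dead zone in (3) can give (24).

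**Proposition 11:** Suppose that $y_t=\alpha_tK_t$, where $\alpha_t$ is determined by the data before time $t$. Suppose also that $e_t\to0$ whenever $\varepsilon_t$ is eventually zero for some $a$. Then there is a bounded input sequence on which $\varepsilon_t\to0$ for $a=0$, but $e_t$ is unbounded. Consequently, no learner of this form satisfies (24) with any finite constant.

**Proof:** First present the inputs $0$ and a distant point $c$, with $d_t=0$, so that both become centers. Choose $x^\circ>0$ with $\kappa(x^\circ,0)>\mu_0$. Inputs in $[0,x^\circ]$ then leave the dictionary unchanged. The network function

$$F(x)=\kappa(x,c)-\kappa(0,c)\kappa(x,0)=\kappa(0,c)\kappa(x,0)\big(e^{xc/\sigma^2}-1\big)$$

vanishes only at zero. For each $i\ge1$, choose $\xi_i\in(0,x^\circ]$ so small that $F_i=F/(iF(\xi_i))$ satisfies $|F_i(x^\circ)|>i$. Note that $F_i(0)=0$ and $F_i(\xi_i)=1/i$.

In block $i$, present at each step the point of $\{0,\xi_i\}$ at which the current network differs more from $F_i$, with $d_t=F_i(x_t)$. The two kernel vectors are linearly independent. If the block continued forever, the hypothesis would therefore force $\alpha_t$ to converge to the coefficients of $F_i$. At some finite time, the value of the network at $x^\circ$ thus exceeds $i$ in modulus. End the block by presenting $x^\circ$ with $d_t=0$, which gives $|e_t|>i$. Throughout block $i$ we have $|d_t|\le1/i$, so $d_t\to0$.

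Finally, (24) with any finite constant implies the hypothesis on $e_t$ and contradicts this construction. ∎

## V. CONCLUSION

A cascade of dead-zone kernel networks bounds the $k$ largest prediction errors by the $2k$ largest equivalent disturbances, without a known disturbance bound or persistent excitation. This one inequality has an optimal leading term and gives the optimal asymptotic gain. The geometric design is $L_p$ stable for all $p\ge2$ when its budget is infinite, and its weights converge in finitely many steps when the budget is finite.

Two questions remain open. We obtain the exact leading term with a remainder of order $\sqrt{k\ln2k}$, and the optimal remainder $\sqrt k$ with a factor $1+7\theta$, but not both together. The analysis also shows only that the recurrent gain can stay on safely, not that it speeds up learning.
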